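# Perfect Recovery for Robust Task Clustering with One Sampling Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a low-rank matrix from partially observed, partially corrupted entries, the guarantee behind the task clustering method of Yu et al. (2018). As printed, their theorem is false, because its range for the regularization parameter ignores the sampling rate. We add one inequality, which is necessary up to a constant factor for every cluster matrix. We then prove the theorem with its original sample size, success probability and upper limit on the parameter. Unlike existing proofs of such results, ours builds no dual certificate and uses no matrix concentration theorem. It rests on a single $\ell_1$ sampling inequality, which follows from Jensen's inequality, a scalar Chernoff bound and a short count of walks.

## 1 Introduction

Robust matrix completion aims to reconstruct a low-rank matrix from a few entries, some of which are wrong (Candès et al., 2011; Chen et al., 2013; Li, 2013). Yu et al. (2018) use it to cluster $n$ learning tasks. Their main theorem states that a convex program recovers the task similarity matrix from $O(n\log^2 n)$ correct entries.

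Guarantees of this kind have been proved by constructing a **dual certificate**. The simplest construction we know is the golfing scheme (Gross, 2011; Recht, 2011). It needs a near-isometry on a tangent space, an optimality criterion for approximate certificates, and an iteration over about $\log n$ independent batches. With corrupted entries, existing proofs also reduce to errors with random signs.

We instead compare the objective at the true matrix directly with its value elsewhere. The key is a **sampling inequality**: the correct observations see a fixed share of the $\ell_1$ norm of every perturbation, up to an error that the nuclear norm pays for. A one-coordinate convexity argument reduces this uniform statement to two norm bounds on one random matrix with independent entries.

The theorem of Yu et al. cannot be proved exactly as printed, since it fails for the all-ones matrix with one corrupted entry. We prove it under one additional lower bound on the regularization parameter, and we show that such a bound is unavoidable. The corrected theorem is in Appendix A, the counterexamples are in Appendix B, and the whole proof is in Appendix C.

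## 2 Problem Definition

**Matrix Completion with Errors.** Let $n\ge2$. Fix $X^*\in\mathbb R^{n\times n}$ of rank $k\ge1$, with compact singular value decomposition $U\Sigma V^\top$. The observed set $\Omega$ is a uniformly random set of $m_1$ positions. The corrupted set $\Delta$ is a uniformly random subset of $\Omega$ of size $m_2$. We observe $Y=X^*+E^*$ on $\Omega$, where $E^*$ has support $\Delta$ and is otherwise arbitrary. Put
$$\Gamma=\Omega\setminus\Delta,\qquad m=m_1-m_2,\qquad p=m/n^2 .$$
Each of $\Gamma$ and $\Delta$ is uniform among the sets of its size. The estimator is
$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\qquad\text{s.t.}\quad P_\Omega(X+E)=P_\Omega(Y),\tag{1}$$
where $P_\Omega$ sets the entries outside $\Omega$ to zero. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|$ is the spectral norm. Logarithms are natural.

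**Incoherence.** Let $P_U=UU^\top$, $P_V=VV^\top$, and
$$\nu=\max_i\max\{\|P_Ue_i\|^2,\|P_Ve_i\|^2\},\qquad\gamma=\|UV^\top\|_\infty .$$
Taking a trace gives $\nu\ge k/n$, and Cauchy–Schwarz gives $\gamma\le\nu$. The two assumptions of Yu et al. are

- **A1:** $\nu\le\mu_0^2k/n$;
- **A2:** $\gamma\le\mu_1\sqrt k/n$.

The more common convention $\nu\le\mu_0k/n$ implies A1, so it is covered too. We write $M=\max(\mu_0,\mu_1)$.

Let $T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times k}\}$. Following Chandrasekaran et al. (2011), define
$$\xi=\max_{N\in T,\ \|N\|\le1}\|N\|_\infty,\qquad \mu=\max_{N=P_\Delta N,\ \|N\|_\infty\le1}\|N\| .$$
Their Proposition 4 states that $\sqrt\nu\le\xi\le2\sqrt\nu$. We use this only to compare our theorem with the printed one.

**The Printed Guarantee.** Under A1 and A2, Yu et al. (2018, Appendix A) claim that (1) recovers $X^*$ with probability at least $1-n^{-3}$ if

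1. $\mu\xi\le\dfrac1{4k+5}$,
2. $\dfrac{\xi-(2k-1)\mu\xi^2}{1-2(k+1)\mu\xi}<\lambda<\dfrac{1-(4k+5)\mu\xi}{(k+2)\mu}$,
3. $m\ge CM^4n\log^2n$.

Since $\mu$ is random, we read this as saying that, outside an event of probability $n^{-3}$, the conditions imply recovery. Condition 2 divides by $\mu$, so it presumes $m_2\ge1$. Appendix D covers $m_2=0$.

## 3 Methodology

### 3.1 Repairing the Range of $\lambda$

Problem (1) can discard a whole cluster by declaring its observed entries to be errors. The price is proportional to $\lambda p$, while the saving in nuclear norm does not depend on $p$. A valid lower bound on $\lambda$ must therefore grow like $1/p$, and Condition 2 does not. We add

4. $\lambda\ge9\nu/p$.

**Remark: Necessity.** For every cluster matrix whose errors are flipped labels, recovery has probability at most $\lambda p/\nu$ (Proposition 1). For these matrices, only the constant 9 in Condition 4 could be improved.

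### 3.2 Recovery from One Sampling Inequality

Write $b(Z)=\|P_{T^\perp}Z\|_*$, where $P_{T^\perp}$ projects onto the orthogonal complement of $T$. Moving from $X^*$ to $X^*+Z$ raises the objective by at least
$$b(Z)+\lambda\|P_\Gamma Z\|_1-\gamma\|Z\|_1-\lambda\|P_\Delta Z\|_1.\tag{2}$$
We show that, with high probability,
$$\|P_\Gamma Z\|_1+K\,b(Z)\ \ge\ \frac p2\|Z\|_1\quad\text{for all }Z,\qquad K=20\sqrt{np\log n}.\tag{3}$$
Thus the two positive terms in (2) control $\|Z\|_1$. The last term is bounded by counting the errors in each row and column. Under Conditions 1–4, this makes (2) positive for every $Z\ne0$, which gives optimality and uniqueness together.

**Remark: Arbitrary Errors.** Expression (2) does not involve the values of $E^*$. They may therefore be chosen by an adversary who has seen $\Omega$ and $\Delta$.

## 4 Related Work

**Matrix Completion.** Candès and Recht (2009) and Candès and Tao (2010) analyze a least-squares certificate through a series expansion. Gross (2011) and Recht (2011) shortened the argument by golfing, which remains the textbook proof (Bandeira et al., 2026). Hariri (2026) and Yan et al. (2026) recently reached the optimal sample size without A2. Their completion theorems are sharper than ours for uncorrupted data, and both are proved by constructing certificates.

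**Corrupted Entries.** Chandrasekaran et al. (2011) and Hsu et al. (2011) treat fully observed matrices. The closest results to ours are those of Chen et al. (2013) and Li (2013), who analyze (1) by golfing and allow a constant fraction of errors. Chen et al. (2014) apply this type of program to clustering. Our bound on $\|P_\Delta Z\|_1$ by row and column counts follows an idea used by Hsu et al. (2011) and Chen et al. (2013).

**Primal Arguments.** Proposition 2 merges the classical symmetrization and contraction principles (Ledoux and Talagrand, 1991). It is proved one coordinate at a time, as in Meir and Zhang (2003). These principles are standard for approximate and noisy completion (Srebro and Shraibman, 2005; Negahban and Wainwright, 2012; Klopp et al., 2017). Fuchs et al. (2021) compare primal methods with golfing.

Our two norm estimates are of the kind that golfing applies to each batch. The walk count is a crude form of the moment method (Füredi and Komlós, 1981), and the change of sampling model is as in Candès and Tao (2010). Our contribution is inequality (3) and its use for exact recovery, which we have not seen elsewhere.

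## 5 Conclusion

The recovery theorem of Yu et al. (2018) needs a lower bound on $\lambda$ that reflects the sampling rate. With that bound, it follows from one elementary sampling inequality. We leave open the best constant in Condition 4, and whether the condition can be weakened for matrices other than cluster matrices.

## Appendix A: Corrected Recovery Guarantee for Problem (1)

**Theorem 1.** *Assume A1, A2, $m_2\ge1$, and Condition 3 with $C=10^8$. With probability at least $1-n^{-3}$, the pair $(X^*,E^*)$ is the unique solution of (1) for every $E^*$ with support $\Delta$ and every $\lambda$ satisfying*
$$\frac{9\nu}{p}\le\lambda\le\frac1{(k+2)\mu}.\tag{4}$$
*In particular, Conditions 1–4 imply perfect recovery.*

The upper limit in (4) exceeds the one in Condition 2. We need neither Condition 1 nor the printed lower limit, and $C$ does not depend on the rank. The constants are not optimized.

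Conditions 1 and 2 give $\lambda>\xi\ge\sqrt\nu$. Hence **the printed theorem holds unchanged whenever $p\ge9\sqrt\nu$**. It also holds at every sample size allowed by Condition 3 once its lower limit on $\lambda$ is divided by $p$. Indeed, $\mu\ge1$ and Condition 1 give $\sqrt\nu\le\xi\le1/9$, so $\xi\ge9\nu$.

By Proposition 4 below, the interval (4) is nonempty with high probability when $m_2\le m/(27(k+2)n\nu)$ and $p\ge540(k+2)\nu\log n$. For bounded rank and coherence, $O(n\log^2n)$ observations therefore suffice even if a constant fraction of them is wrong.

## Appendix B: Proof of Necessity of Condition 4

A *cluster matrix* is $X^*=\sum_{i=1}^ka_ia_i^\top$, where the $a_i$ are the indicator vectors of a partition of the $n$ tasks. If the smallest cluster has size $s$, then $\nu=1/s$.

**Proposition 1.** *Let $X^*$ be a cluster matrix, and let each corruption exchange $0$ and $1$. For any fixed $\lambda>0$, the probability that $X^*$ is part of a solution of (1) is at most $\lambda p/\nu$.*

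*Proof.* The cheapest feasible partner of $X^*$ is $E^*$. Let $B=a_ia_i^\top$ be the block of the smallest cluster. The pair $(X^*-B,\ E^*+P_\Omega B)$ is feasible. It lowers the nuclear norm by $s$. Since $E^*=-1$ on the corrupted part of the block, it raises the $\ell_1$ norm by at most $\|P_\Gamma B\|_1$. Optimality of $X^*$ thus requires $\lambda\|P_\Gamma B\|_1\ge s$. As $\mathbb E\|P_\Gamma B\|_1=ps^2$, Markov's inequality bounds the probability by $\lambda ps$. ∎

**Counterexamples.** Fix any $C>0$. Let $X^*$ be the all-ones matrix, so that $k=\mu_0=\mu_1=1$, $\nu=1/n$ and $\xi\le2/\sqrt n$. Take $m=\lceil Cn\log^2n\rceil$, set the corrupted entries to $0$, and let $n\to\infty$.

(a) Let $m_2=1$ and $\lambda=3/\sqrt n$. Then $\mu=1$, and Conditions 1–3 hold for large $n$. By Proposition 1, recovery has probability at most $3m/n^{3/2}\to0$. The same happens for any larger $m=o(n^{3/2})$.

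(b) Let $m_2=m$. By Proposition 4, $\mu=O(\log^2n)$ with probability tending to one. Conditions 1 and 3 then hold, and the interval in Condition 2 is nonempty. Yet $(0,P_\Omega Y)$ costs $\lambda m$, while $(X^*,E^*)$ costs $n+\lambda m$. So the printed claim is false even if it is read as asserting only that some $\lambda$ works.

The printed proof treats the entries of $H=P_\Omega P_T(P_TP_\Omega P_T)^{-1}(UV^\top)$ as being of order $\xi$. But $\xi$ only controls matrices in $T$, and $H$ need not lie in $T$. In the examples above, $\langle H,UV^\top\rangle=1$ forces $\|H\|_\infty\ge n/m_1$, which is much larger than $\xi$.

## Appendix C: Proof of Theorem 1

Write $\ell=\log n$. The orthogonal projection onto $T$ is $P_TA=P_UA+AP_V-P_UAP_V$. For all matrices $A$ and $Z$,
$$\langle A,Z\rangle=\langle P_TA,Z\rangle+\langle A,P_{T^\perp}Z\rangle\le\|P_TA\|_\infty\|Z\|_1+\|A\|\,b(Z).\tag{5}$$
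We apply (5) once for the correct entries and once for the corrupted ones. The first proposition makes this possible by removing absolute values.

**Proposition 2.** *Let $f$ be continuous on a nonempty compact set $\mathcal B\subset\mathbb R^N$. Let $\delta_a,\delta'_a$ $(1\le a\le N)$ be independent Bernoulli$(p)$ variables. Then*
$$\mathbb E\max_{z\in\mathcal B}\Big[f(z)+\sum_a(p-\delta_a)|z_a|\Big]\le\mathbb E\max_{z\in\mathcal B}\Big[f(z)+\sum_a(\delta'_a-\delta_a)z_a\Big].$$

*Proof.* We replace one summand at a time. Fix $a$, condition on the variables with other indices, and absorb the other summands into $f$. The function $g(t)=\max_z[f(z)+tz_a]$ is convex. Choose $s\in\{-1,1\}$ to maximize $g(sp)$. This choice does not depend on $\delta_a$ or $\delta_a'$, and
$$\max_z\big[f(z)+(p-\delta_a)|z_a|\big]\le g\big(s(p-\delta_a)\big).$$
For $\delta_a=0$ this is an equality, by the choice of $s$. For $\delta_a=1$ it follows from $|z_a|\ge sz_a$. Jensen's inequality in $\delta'_a$ and the symmetry of $\delta'_a-\delta_a$ now give
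$$\mathbb E\,g\big(s(p-\delta_a)\big)\le\mathbb E\,g\big(s(\delta'_a-\delta_a)\big)=\mathbb E\,g(\delta'_a-\delta_a).\qquad∎$$

**Proposition 3.** *If $p\ge3000\nu\ell$, then (3) holds with probability at least $1-2n^{-6}$.*

*Proof.* The hypothesis gives $n\ge np\ge3000\ell$, so $n\ge2000$. Let $\delta,\delta'$ be independent $n\times n$ arrays of independent Bernoulli$(p)$ variables, and put $R=\delta'-\delta$. The entries of $R$ are independent and symmetric, lie in $\{0,\pm1\}$, and are nonzero with probability at most $2p$.

*Entries of $P_TR$.* Let $H_{ij}=P_T(e_ie_j^\top)$, so that $(P_TR)_{ij}=\langle R,H_{ij}\rangle$. The formula for $P_T$ gives $\|H_{ij}\|_F^2=\langle H_{ij},e_ie_j^\top\rangle\le2\nu$. Each entry of $H_{ij}$ has the form $\langle H_{ij},H_{i'j'}\rangle$, so also $\|H_{ij}\|_\infty\le2\nu$.

For $|t|\le1$ we have $\mathbb Ee^{tR_{ij}}\le1+2p(\cosh t-1)\le e^{2pt^2}$. Chernoff's bound with parameter $\theta=1/(32\nu)$ and a union bound give
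$$\Pr\big(\|P_TR\|_\infty>p/4\big)\le2n^2e^{-\theta p/4+4p\nu\theta^2}=2n^2e^{-p/(256\nu)}\le n^{-7}.$$

*Spectral norm of $R$.* Let $q=\lceil4\ell\rceil$, so $q\le5\ell\le2np$. Expand $\operatorname{tr}\big((RR^\top)^q\big)$ over closed walks of length $2q$ that start at a row and alternate between rows and columns. Call a step *new* if it reaches a vertex for the first time.

A walk with $j$ new steps uses at least $j$ distinct edges, so its term has expectation at most $(2p)^j$. The expectation vanishes if some edge is used only once, so we may assume $j\le q$. There are $n$ starting points and at most $4^q$ choices of which steps are new. A new step has at most $n$ destinations. Any other step returns to a visited vertex, and so has at most $q$ destinations. Hence
$$\mathbb E\|R\|^{2q}\le n4^q\max_{j\le q}(2np)^jq^{2q-j}=n(8npq)^q .$$
Since $K\ge e\sqrt{8npq}$, Markov's inequality gives $\Pr(\|R\|>K)\le ne^{-2q}\le n^{-7}$.

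*Comparison.* Suppose for now that $\Gamma=\{(i,j):\delta_{ij}=1\}$. Apply Proposition 2 on the ball $\|Z\|_1\le1$, with $f(Z)=-\frac p4\|Z\|_1-Kb(Z)$. It gives $\mathbb EF\le\mathbb EG$, where
$$F=\max_{\|Z\|_1\le1}\Big[\tfrac{3p}4\|Z\|_1-\|P_\Gamma Z\|_1-Kb(Z)\Big],$$
$$G=\max_{\|Z\|_1\le1}\Big[\langle R,Z\rangle-\tfrac p4\|Z\|_1-Kb(Z)\Big].$$
Both are nonnegative, as $Z=0$ shows, and $G\le\|R\|_\infty\le1$. By (5), $G=0$ whenever $\|P_TR\|_\infty\le p/4$ and $\|R\|\le K$. Therefore $\mathbb EF\le2n^{-7}$, and
$$\Pr(F>p/4)\le8n^{-7}/p\le n^{-6}.$$
When $F\le p/4$, inequality (3) holds for $\|Z\|_1=1$, and hence for all $Z$ by homogeneity.

*Fixed sample size.* Keep $p$ and $K$ fixed, and let $\pi_j$ be the probability that (3) fails for a uniform set of size $j$. Enlarging $\Gamma$ preserves (3), so $\pi_j$ is nonincreasing. When the mean of a binomial variable is an integer, it is also a median (Kaas and Buhrman, 1980). The Bernoulli sample therefore has size at most $m$ with probability at least $1/2$, and so $\pi_m/2\le n^{-6}$. ∎

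We turn to the corrupted entries. Let $d$ be the largest number of positions of $\Delta$ in one row or column.

**Proposition 4.** *We always have $\max(\sqrt d,\,m_2/n)\le\mu\le d$ and*
$$\|P_\Delta Z\|_1\le3\nu d\,\|Z\|_1+\mu\,b(Z)\quad\text{for all }Z.\tag{6}$$
*Moreover, $d\le\max(3m_2/n,\,60\ell)$ with probability at least $1-2n^{-4}$.*

*Proof.* The indicator matrix of $\Delta$ has spectral norm at least $m_2/n$, as seen on the all-ones vector. Its restriction to the fullest row or column has norm $\sqrt d$. This gives the lower bounds on $\mu$. A spectral norm is at most the largest absolute row or column sum, so $\mu\le d$.

Let $S=\operatorname{sgn}(P_\Delta Z)$, so that $\|S\|\le\mu$. The entries of $P_U$ and $P_V$ are at most $\nu$ in absolute value, so $\|P_US\|_\infty\le\nu d$ and $\|SP_V\|_\infty\le\nu d$. Also $\|P_USP_V\|_\infty\le\nu\|S\|\le\nu d$. Now (5) with $A=S$ gives (6).

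Finally, let $t$ be the least integer greater than $\max(3m_2/n,60\ell)$. A given row or column contains at least $t$ positions of $\Delta$ with probability at most
$$\binom nt\Big(\frac{m_2}{n^2}\Big)^t\le\Big(\frac{em_2}{nt}\Big)^t\le(e/3)^{60\ell}\le n^{-5}.$$
Sum over the $2n$ rows and columns. ∎

Propositions 3 and 4 now yield the theorem.

*Proof of Theorem 1.* Since $\mu\ge1$, the interval (4) is empty unless $9\nu/p\le1/(k+2)$. We may therefore assume this inequality, which gives $np\ge9k^2$. Condition 3 reads $np\ge10^8M^4\ell^2$. The geometric mean of the two bounds is
$$np\ge3\cdot10^4M^2k\ell\ge3\cdot10^4\,n\nu\ell.\tag{7}$$
So Propositions 3 and 4 apply. With probability at least $1-2n^{-6}-2n^{-4}\ge1-n^{-3}$, inequality (3) holds and $d\le\max(3\mu,60\ell)$. The rest of the proof is deterministic.

Let $(X^*+Z,E)$ be feasible. If $Z=0$, then $E$ agrees with $E^*$ on $\Omega$, so it costs strictly more unless $E=E^*$. Suppose $Z\ne0$.

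Let $W$ be obtained from $P_{T^\perp}Z$ by replacing its nonzero singular values by $1$. Then $U^\top W=0$ and $WV=0$, so $\|UV^\top+W\|\le1$. Thus
$$\|X^*+Z\|_*\ge\langle UV^\top+W,\ X^*+Z\rangle\ge\|X^*\|_*+b(Z)-\gamma\|Z\|_1 .$$
Feasibility gives $P_\Omega E=E^*-P_\Omega Z$, so
$$\|E\|_1\ge\|E^*\|_1+\|P_\Gamma Z\|_1-\|P_\Delta Z\|_1 .$$
Hence the objective rises by at least (2).

Put $w=\gamma+3\lambda\nu d$. By (6), the bound $\lambda\mu\le1/3$, and then (3), expression (2) is at least
$$\lambda\|P_\Gamma Z\|_1+\tfrac23b(Z)-w\|Z\|_1\ \ge\ \Big(\min\Big\{\frac{\lambda p}2,\frac p{3K}\Big\}-w\Big)\|Z\|_1 .$$
It remains to check that $w$ is smaller than both terms of the minimum.

For the first term, recall that $\gamma\le\nu\le\lambda p/9$. If $d\le3\mu$, then $\lambda d\le1$ and $w\le4\nu<\lambda p/2$. If $d\le60\ell$, then (7) gives $w\le\lambda p/9+180\lambda\nu\ell<\lambda p/2$.

For the second term, $d\le\mu^2$ and $d\le\max(3\mu,60\ell)$ together give $d\le8\mu\sqrt\ell$. Hence $\lambda d\le8\sqrt\ell/k$, and A1 and A2 yield $nw\le M\sqrt k+24M^2\sqrt\ell$. By (7) and Condition 3,
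$$\frac{wK}p\le20\,\frac{M\sqrt{k\ell}+24M^2\ell}{\sqrt{np}}\le20\Big(\frac1{\sqrt{3\cdot10^4}}+\frac{24}{10^4}\Big)<\frac13 .$$
So the objective rises strictly. ∎

## Appendix D: A Constant Fraction of Errors

This appendix is not needed for Theorem 1. It shows that the same argument also replaces the golfing proof of the closest earlier result. In a Bernoulli model, Li (2013, Theorem 1.3) uses $O(M^2kn\log^2n)$ observations and allows a small constant fraction of errors, with signs fixed before sampling. The following version saves one logarithm and allows the signs to depend on the sample.

**Theorem 2.** *Assume A1, A2, $m\ge10^8M^2kn\log n$ and $0\le m_2\le m/4$. Let $\lambda=1/(2K)$. With probability at least $1-n^{-3}$, the pair $(X^*,E^*)$ is the unique solution of (1) for every $E^*$ supported on $\Delta$.*

*Proof.* Apply Proposition 2 to $1-\delta$ and $1-\delta'$, whose difference has the same law as $R$. The proof of Proposition 3 then gives the reverse inequality
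$$\|P_\Gamma Z\|_1\le\tfrac{3p}2\|Z\|_1+Kb(Z)\quad\text{for all }Z,$$
with the same probability. In the last step, $\pi_j$ is now nondecreasing, and we use the other side of the median.

Enlarge $\Delta$ at random to a uniform set of size $\lfloor m/4\rfloor$, whose sampling rate lies in $[p/5,p/4]$. The reverse inequality for that set gives $\|P_\Delta Z\|_1\le\frac{3p}8\|Z\|_1+Kb(Z)$. This and (3) hold together with probability at least $1-4n^{-6}$. Expression (2) is then at least
$$(1-2\lambda K)\,b(Z)+\Big(\frac{\lambda p}8-\gamma\Big)\|Z\|_1=\Big(\frac1{320n}\sqrt{\frac{np}{\ell}}-\gamma\Big)\|Z\|_1 .$$
By A2 and the bound on $m$, this is positive for $Z\ne0$. ∎

When $m_2=0$, the sample size of Theorem 2 also suffices for every $\lambda\ge9\nu/p$. In that case (7) holds directly, and the proof of Theorem 1 applies with $d=\mu=0$ and $w=\gamma$.
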